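\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\newcommand{\tr}{{\rm tr}}
\newcommand{\kT}{k_{\rm B}T}

\begin{document}

\title{Minimal Dissipation of a Joint Measurement of Position and Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Sagawa--Ueda model of measurement and erasure, a joint measurement of position and momentum is shown to cost strictly more than the work value of the information gained. This holds for every memory, bath, and coupling, provided that the errors $\epsilon_x$ and $\epsilon_p$ are small on the scales over which the measured state varies. Let $\sigma \kT$ be the excess work and $A=\epsilon_x\epsilon_p/\hbar$. For a thermal particle in a harmonic trap, in the limit of a weak trap and of errors negligible against the thermal widths, the least excess obeys $\ln\sigma=-4A+O(\ln A)$ as $A\to\infty$, and $\sigma=\ln\ln[1/(A-\frac12)]+O(1)$ as $A$ approaches the quantum limit $\frac12$. The constant $4$ is obtained from a sharp trace-norm inequality for pairs of operators.
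\end{abstract}

\maketitle

Whether observation must waste work is among the oldest questions about Maxwell's demon~\cite{Szilard,Brillouin,Landauer,Bennett}. Sagawa and Ueda~\cite{SU} showed that a measurement and the erasure of its record together cost at least $\kT I$, where $I$ is the information gained. This is also the most that feedback can recover~\cite{SU08}. They attained the bound in a classical model and proved it for quantum measurements under an extra assumption. Later studies extended it to general measurements~\cite{Jacobs,ANR}, related the cost to the efficiency and strength of a measurement~\cite{Elouard}, and found prescribed quantum operations that necessarily cost more than the entropic bound~\cite{AT,BM,ANR}. A demon, however, need not carry out a prescribed operation. It only has to learn, to some accuracy, where a molecule is and how fast it moves, and it may use any apparatus for this purpose. We show here that no apparatus can do so reversibly if its errors are small on the scales over which the state varies. For a thermal particle in a weak trap, we also find the least dissipation at both ends of the range of accuracies.

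The measured system is a particle on a line, with position $X$, momentum $P$, and state $\rho$. The apparatus is that of Ref.~\cite{SU}. It consists of a heat bath at temperature $T$ and a memory whose Hilbert space is a direct sum of blocks labeled by $k$, with free energies $F_k$. Its initial state $\gamma$ is the product of the canonical states of the bath and of block $0$. An arbitrary unitary $\mathcal U$ couples the particle to the apparatus, and the memory is then projected onto its blocks by projectors $P^{\rm M}_k$. Outcome $k$ occurs with probability $w_k$, leaves the particle in a state $\rho_k$, and displays a reading $r_k=(x_k,p_k)$. We allow separable Hilbert spaces and countably many outcomes. All energies and entropies that appear, and the second moments of $X$, $P$, and the readings, are assumed to be finite.

The work $W_{\rm meas}$ is the mean energy change of the memory and bath during the measurement. With $H=-\sum_kw_k\ln w_k$ and $\Delta F=\sum_kw_kF_k-F_0$, erasure costs $W_{\rm eras}\ge\kT H-\Delta F$~\cite{SU}. Quasi-static resets with vanishing failure probability approach this value~\cite{RW}, and we use it in our constructions. The dissipated work, in units of $\kT$, is
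\begin{equation}
\sigma=\frac{W_{\rm meas}+W_{\rm eras}}{\kT}-I,
\end{equation}
where $I=S(\rho)-\sum_kw_kS(\rho_k)$ is Groenewold's information gain~\cite{Groenewold} and $S$ is the von Neumann entropy. For an efficient measurement, which has one Kraus operator per outcome, $I$ is the QC-mutual information of Ref.~\cite{SU}. The known bound reads $\sigma\ge0$.

To quantify accuracy, put $\Omega=\rho\otimes\gamma$, $\omega=\sqrt\Omega$, and $\Pi_k=\mathcal U^\dagger P^{\rm M}_k\mathcal U$. The readings are the commuting observables $X'=\sum_kx_k\Pi_k$ and $P'=\sum_kp_k\Pi_k$. Writing $\|\cdot\|$ for the Hilbert--Schmidt norm, we define the errors
\begin{equation}
\epsilon_x=\|X'\omega-\omega X\|,\qquad \epsilon_p=\|P'\omega-\omega P\|.
\end{equation}
These are the root-mean-square deviations of the readings from the corresponding observables of a reference system that purifies $\rho$, as in quantum optimal transport~\cite{DPT}. They differ from Ozawa's errors~\cite{Ozawa} $\|(X'-X)\omega\|$ and $\|(P'-P)\omega\|$ by at most $s_x=\|[X,\sqrt\rho]\|$ and $s_p=\|[P,\sqrt\rho]\|$, respectively. Our results involve two dimensionless numbers,
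\begin{equation}
A=\frac{\epsilon_x\epsilon_p}{\hbar},\qquad
\delta=\frac{\epsilon_xs_p+\epsilon_ps_x}{\hbar}.
\end{equation}
The first obeys the Arthurs--Kelly limit $A\ge\frac12$~\cite{AK}, as recalled below. The second bounds the change of $\sqrt\rho$ under a phase-space shift by one error bar. Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line.

Our first main result is an uncertainty relation that contains the dissipated work. There is a universal $\delta_0>0$ such that every state and every apparatus with $\delta\le\delta_0$ satisfy
\begin{equation}
\sigma\ge\frac{c}{A^{2}}\exp\left[-4(1+C\delta)A\right].
\label{main1}
\end{equation}
In particular, $\sigma=0$ cannot be approached at fixed errors, however large the apparatus or slow the process. No assumption is made on the back-action or on the arrangement of the readings.

Our second main result concerns accurate measurements. Every state and every apparatus with $A-\frac12+\delta<1$ satisfy
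\begin{equation}
\sigma\ge\ln\ln\frac{1}{A-\frac12+\delta}-C.
\label{main2}
\end{equation}
The proofs of (\ref{main1}) and (\ref{main2}) follow the examples below.

Both bounds are asymptotically sharp. Let the particle be in equilibrium in a harmonic trap of angular frequency $\nu$, and put $\theta=\hbar\nu/\kT$. In oscillator units $s_x^2=s_p^2=\tanh(\theta/4)$. For small $\theta$ this gives $2\delta\simeq\epsilon_x/\Delta x+\epsilon_p/\Delta p$, where $\Delta x$ and $\Delta p$ are the thermal widths. Small $\delta$ therefore means that the measurement is informative about both variables. Some such condition is necessary, since an energy measurement with all readings set to zero has $\sigma=0$ and $\delta\simeq1$.

For $\alpha>\frac12$, let $\sigma_*(\alpha)$ be the infimum of $\liminf_{\theta\to0}\sigma$ over all families of apparatuses, one for each $\theta$, with $A\le\alpha$ and $\delta\to0$. Our third main result is
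\begin{align}
\ln\sigma_*(\alpha)&=-4\alpha+O(\ln\alpha) &&(\alpha\to\infty),\label{sharp1}\\
\sigma_*(\alpha)&=\ln\ln\frac1{\alpha-\frac12}+O(1) &&(\alpha\to\tfrac12).\label{sharp2}
\end{align}
Efficient measurements suffice to reach both rates. Equation (\ref{sharp1}) says that, on a small dissipation budget $\sigma$, the best error product is
\begin{equation}
\epsilon_x\epsilon_p\simeq\frac\hbar4\ln\frac1\sigma ,
\end{equation}
in place of $\hbar/2$.

These results limit the performance of a demon. Feedback after an efficient measurement on an equilibrium system extracts $W_{\rm ext}\le-\Delta F^{\rm S}+\kT I$, where $\Delta F^{\rm S}$ is the free-energy change of the system~\cite{SU08}. Hence
\begin{equation}
W_{\rm ext}-W_{\rm meas}-W_{\rm eras}\le-\Delta F^{\rm S}-\kT\sigma ,
\end{equation}
and a demon with $\delta\le\delta_0$ cannot break even over a cycle. The loss is charged per readout. It does not exclude a vanishing loss per particle when many copies are processed collectively~\cite{Collective}.

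The obstruction is related to the Balian--Low theorem, by which the lattice translates of a wave packet with finite uncertainties never form an orthonormal basis~\cite{BL}. Logarithmic versions are known for finite lattices~\cite{NO}, and a sharp lattice theorem based on vortices of the Zak transform has appeared recently~\cite{Vortices}. Without a lattice, there is a related obstruction for moments higher than the second~\cite{LS}. Yet Bourgain constructed a basis whose uncertainties are all close to minimal~\cite{Bourgain}. These results thus do not decide the thermodynamic question, in which the readings are arbitrary and the projectors $\Pi_k$ also act on a mixed apparatus of any dimension.

Two explicit models give the upper bounds in (\ref{sharp1}) and (\ref{sharp2}). We use oscillator units. Let $\mathcal T_r$ be the unitary shift by $r$ in phase space, let $|r\rangle=\mathcal T_r|0\rangle$ be a coherent state, and let $\Lambda=\sqrt{2\pi}\,\mathbb Z^2$. Choose finitely many vectors $g_j$ and points $r_j=(x_j,p_j)$ such that
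\begin{equation}
\sum_j\sum_{\lambda\in\Lambda}\mathcal T_\lambda|g_j\rangle\langle g_j|\mathcal T_\lambda^\dagger=1
\label{frame}
\end{equation}
and such that
\[
\Gamma=\sum_j\left(\|(X-x_j)g_j\|^2+\|(P-p_j)g_j\|^2\right)
\]
is finite. Give outcome $(j,\lambda)$ the Kraus operator $|0\rangle\langle g_j|\mathcal T_\lambda^\dagger$ and the reading $r_j+\lambda$. A memory with one zero-energy level per outcome, and one more for the standard state, performs this measurement without a bath. Then $W_{\rm meas}=\Delta F=0$ and $\sigma=H-S(\rho)$. We claim that, as $\theta\to0$,
\begin{equation}
\begin{gathered}
\epsilon_x^2+\epsilon_p^2\to\Gamma,\qquad\delta\to0,\\
\limsup\sigma\le-\sum_j\|g_j\|^2\ln\|g_j\|^2 .
\end{gathered}
\label{model}
\end{equation}

Indeed, $\rho$ is a mixture of coherent states with a Gaussian weight of diverging width. The sum of the translates of this weight over $\Lambda$ tends uniformly to $1/2\pi$, so $\bar\rho=\sum_\lambda\mathcal T_\lambda^\dagger\rho\mathcal T_\lambda\to1$ in operator norm. Ozawa's squared position error equals $\sum_j\langle g_j|(X-x_j)\bar\rho(X-x_j)|g_j\rangle$, and similarly for momentum. Since $s_x,s_p\to0$, the first line of (\ref{model}) follows. Next, the probability of $j$ tends to $\|g_j\|^2$. Because the errors stay bounded, the mean of $|\lambda|^2$ is $(2+o(1))/\theta$. By Gibbs' inequality, the entropy of $\lambda$ is at most
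\[
\frac\theta2\langle|\lambda|^2\rangle+\ln\sum_{\lambda}e^{-\theta|\lambda|^2/2}=1-\ln\theta+o(1),
\]
which equals $S(\rho)+o(1)$. Subadditivity of $H$ gives the second line.

To solve (\ref{frame}) we use the Zak transform~\cite{Grochenig},
\[
\mathcal Zg(u,v)=(2\pi)^{1/4}\sum_{n\in\mathbb Z}g\big(\sqrt{2\pi}(u+n)\big)e^{-2\pi inv}.
\]
It is unitary onto $L^2([0,1]^2)$. The function $\mathcal Zg$ is periodic in $v$ and gains the factor $e^{2\pi iv}$ under $u\to u+1$. Lattice shifts become multiplication by the Fourier modes of the square, so (\ref{frame}) is equivalent to $\sum_j|\mathcal Zg_j|^2=1$. On locally Lipschitz functions with this quasiperiodicity, $\sqrt{2\pi}X$ and $\sqrt{2\pi}P$ act as $2\pi u+i\partial_v$ and $-i\partial_u$. The transform $\vartheta=\mathcal Z|0\rangle$ is $e^{-\pi u^2}$ times a Jacobi theta function of $u+iv$. Its only zero in the square is a simple one at the center.

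For the first model, let $\varrho$ be the distance from that center, fix $0<h<\frac14$, and put $\beta=\frac\pi2\min(\varrho/h,1)$. Take $r_1=r_2=0$ and, on the square,
\[
\mathcal Zg_1=\frac{\vartheta}{|\vartheta|}\sin\beta,\qquad\mathcal Zg_2=\cos\beta .
\]
Both functions extend quasiperiodically to locally Lipschitz functions. The gradient of $\vartheta/|\vartheta|$ has modulus $1/\varrho+O(1)$, and the core $\varrho<h$ contributes $O(1)$ to $\Gamma$. Thus $\Gamma=\ln(1/h)+O(1)$, the familiar logarithmic energy of a vortex~\cite{GL}, while $\|g_2\|^2\le\pi h^2$. For large $\alpha$, the choice $h=Ce^{-2\alpha}$ makes $\Gamma<2\alpha$. Since $2A\le\epsilon_x^2+\epsilon_p^2$, Eq.~(\ref{model}) yields $\sigma_*(\alpha)\le C\alpha e^{-4\alpha}$. Together with (\ref{main1}), this gives (\ref{sharp1}).

For the second model, let $m$ be a large integer and let $r_j$ run over the $m^2$ points of $\Lambda/m$ in one cell of $\Lambda$. Put $\vartheta_j=\mathcal Z|r_j\rangle$ and
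\[
\Phi=m^{-2}\sum_j|\vartheta_j|^2,\qquad
\mathcal Zg_j=m^{-1}\Phi^{-1/2}\vartheta_j .
\]
The Fourier coefficients of $|\vartheta|^2$ have moduli $|\langle0|\mathcal T_\lambda|0\rangle|=e^{-|\lambda|^2/4}$. The function $\Phi$ is the average of $|\vartheta|^2$ over an $m\times m$ grid of translates, so it retains only $\lambda\in m\Lambda$. Hence $\Phi-1$ and $\nabla\Phi$ are $O(e^{-m^2})$, and $\Gamma=1+O(e^{-m^2})$. For $\alpha$ near $\frac12$ we can therefore make $\Gamma<2\alpha$ with $m^2\le C\ln[1/(\alpha-\frac12)]$, and (\ref{model}) yields $\sigma_*(\alpha)\le\ln m^2$. Together with (\ref{main2}), this gives (\ref{sharp2}).

It remains to establish the two lower bounds for an arbitrary apparatus. We begin with the standard entropy balance (cf.\ Refs.~\cite{SU,ANR}). Let $\gamma_k$ be the state of the apparatus given outcome $k$, and let $\Omega'=\sum_k\Pi_k\Omega\Pi_k$. Klein's inequality and subadditivity give
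\begin{align*}
W_{\rm meas}-\Delta F&\ge\kT\Big[\sum_kw_kS(\gamma_k)-S(\gamma)\Big],\\
S(\Omega')&\le H+\sum_kw_k[S(\rho_k)+S(\gamma_k)].
\end{align*}
Adding the cost of erasure, we get $\sigma\ge S(\Omega')-S(\Omega)$. This difference is the relative entropy of $\Omega$ with respect to $\Omega'$. By Jensen's inequality, it is at least $-2\ln\tr(\omega\sqrt{\Omega'})$. Now $\sqrt{\Omega'}$ is a block-diagonal unit vector in the Hilbert--Schmidt space, and $\sum_k\Pi_k\omega\Pi_k$ is the orthogonal projection of $\omega$ onto the block-diagonal operators. Therefore
\begin{equation}
\sum_k\|\Pi_k\omega\Pi_k\|^2\ge e^{-\sigma}.
\label{diag}
\end{equation}
In particular, $\omega$ lies within distance $\sqrt\sigma$ of a block-diagonal operator.

The main tool is the following inequality. Define a probability density on $\mathbb C$ by
\[
K(z)=\frac{3}{2\pi}(1+|z|^2)^{-5/2}.
\]
It has mean zero and $\int|z|^2K\,d^2z=2$. For all trace-class operators $Y_0$ and $Y_1$, with $\|\cdot\|_1$ the trace norm,
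\begin{multline}
\int K(z)\,\|Y_0+zY_1\|_1\,d^2z\\
\le\tfrac12\tr\sqrt{Y_0^\dagger Y_0+Y_1^\dagger Y_1}+\tfrac12\tr\sqrt{Y_0Y_0^\dagger+Y_1Y_1^\dagger}.
\label{pencil}
\end{multline}
This is an inequality of noncommutative Khintchine type~\cite{LPP}. It is an equality when $Y_1=0$, and we shall need it with no loss in the constant. It takes the place of the geometric lower bounds on vortex energies of scalar fields~\cite{GL}.

Both sides of (\ref{pencil}) are continuous in trace norm, so it suffices to treat square matrices with $Y_1$ invertible. For $z\in\mathbb C$ and $t>0$, put $J_0=Y_0+zY_1$, $J_1=tY_1$, and
\[
R=\Big(\sum_aJ_a^\dagger J_a\Big)^{1/2},\qquad L=\Big(\sum_aJ_aJ_a^\dagger\Big)^{1/2}.
\]
Denote their eigenvalues, which are positive, by $R_j$ and $L_i$. We first show that $u=\frac12\tr(R+L)$ satisfies $\mathcal Lu\le0$, where
\[
\mathcal L=\partial_{{\rm Re}\,z}^2+\partial_{{\rm Im}\,z}^2+\partial_t^2-\frac2t\partial_t
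\]
is an operator of Caffarelli--Silvestre type~\cite{CS}.

In the eigenbasis of $R$, define the inner product
\[
(M,N)=\sum_{i,j}\frac{2\,\overline{M_{ij}}\,N_{ij}}{R_iR_j(R_i+R_j)} .
\]
The first and second derivatives of $\tr\sqrt{\,\cdot\,}$ at $R^2$, in a Hermitian direction $N$, are $\frac12(R^2,N)$ and $-\frac14(N,N)$. Let $G_{ab}=J_a^\dagger J_b$. The derivatives of $R^2$ with respect to ${\rm Re}\,z$, ${\rm Im}\,z$, and $t$ are $(G_{01}+G_{10})/t$, $i(G_{01}-G_{10})/t$, and $2G_{11}/t$, and $\mathcal LR^2=2G_{11}/t^2$. Since $R^2=G_{00}+G_{11}$ and $(R^2,R^2)=\tr R$, the chain rule gives
\begin{align}
t^2\mathcal L\,\tr R&=(G_{00},G_{11})-\tfrac12(G_{01},G_{01})-\tfrac12(G_{10},G_{10})\notag\\
&=\tfrac12(\tr R-\Xi_R),
\label{LR}
\end{align}
where
\[
\Xi_R=\sum_{a,b}(G_{ab},G_{ab})=2\int_0^\infty\Big\|\sum_aJ_aR^{-1}e^{-\tau R}J_a^\dagger\Big\|^2d\tau .
\]
Let $m_{ij}=\sum_a|\langle L_i|J_a|R_j\rangle|^2$, so that $\sum_jm_{ij}=L_i^2$ and $\sum_im_{ij}=R_j^2$. Under the integral, apply $\|M\|^2\ge2\tr(MN)-\|N\|^2$ with $N=Le^{-\tau L}$. The result is
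\[
\Xi_R\ge4\sum_{i,j}\frac{m_{ij}L_i}{R_j(L_i+R_j)}-\tr L .
\]
Replacing $J_a$ by $J_a^\dagger$ gives the same two statements with $R$ and $L$ exchanged. We add the two lower bounds and use $2(L_i^2+R_j^2)\ge(L_i+R_j)^2$:
\begin{align*}
\Xi_R+\Xi_L&\ge2\sum_{i,j}m_{ij}\Big(\frac1{L_i}+\frac1{R_j}\Big)-\tr(R+L)\\
&=\tr(R+L).
\end{align*}
By (\ref{LR}), $\mathcal Lu\le0$.

Now let $v(z,t)=\int K(z')\|Y_0+(z+tz')Y_1\|_1d^2z'$. Direct differentiation shows that $\mathcal L$ annihilates $t^3(|z|^2+t^2)^{-5/2}$, so $\mathcal Lv=0$. Both $u$ and $v$ differ from $\|Y_0+zY_1\|_1$ by at most $Ct\|Y_1\|_1$. For $\eta>0$, the function $u-v+\eta(|z|^2+3t^2)$ is therefore nonnegative at $t=0$ and tends to $+\infty$ at infinity. Its image under $\mathcal L$ is at most $-2\eta$, so it has no interior minimum and is nonnegative everywhere. Letting $\eta\to0$ at $(z,t)=(0,1)$ proves (\ref{pencil}).

We use (\ref{pencil}) in a dual form. Let $F(z)$ be a strongly continuous family of unitaries on the particle and apparatus. Put $M_0=\int KF\,d^2z$, $M_1=\int zKF\,d^2z$, and
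\[
Q=\tfrac12\sum_{a=0,1}\left(\|M_a\omega\|^2+\|\omega M_a\|^2\right).
\]
With $Y_a=\omega M_a\omega$ we have
\[
\int K\,\tr[(Y_0+\bar zY_1)^\dagger F]\,d^2z=Q-\tfrac12\sum_a\|[\omega,M_a]\|^2 .
\]
Since $K(\bar z)=K(z)$, this is at most the left side of (\ref{pencil}). The two traces on the right side of (\ref{pencil}) are the trace norms of the column and the row formed by $Y_0$ and $Y_1$. By H\"older's inequality and $\|\omega\|=1$, they are at most $(\sum_a\|\omega M_a\|^2)^{1/2}$ and $(\sum_a\|M_a\omega\|^2)^{1/2}$. Their mean is thus at most $\sqrt Q\le(1+Q)/2$, and
\begin{equation}
Q\le1+\sum_a\|[\omega,M_a]\|^2 .
\label{dual}
\end{equation}

We turn to inequality (\ref{main1}) and set $\hbar=1$. For $\xi=\xi_1+i\xi_2$, let $D(\xi)=e^{i(\xi_1X+\xi_2P)}$ and $D'(\xi)=e^{i(\xi_1X'+\xi_2P')}$. The maps
\[
U(\xi)Y=D'(\xi)^\dagger\,Y D(\xi)
\]
form a Weyl system on the Hilbert--Schmidt space. Its generators are $N_1Y=YX-X'Y$ and $N_2Y=YP-P'Y$, with $[N_1,N_2]=-i$. Since $\epsilon_x=\|N_1\omega\|$ and $\epsilon_p=\|N_2\omega\|$, Heisenberg's inequality gives $A\ge\frac12$. Reciprocal rescalings of positions and momenta leave $A$, $\delta$, and $\sigma$ unchanged, so we may take $\epsilon_x=\epsilon_p$. Put $\hat a=(N_1-iN_2)/\sqrt2$ and $\hat n=\hat a^\dagger\hat a$. Then $U(\xi)=\exp[i(\xi\hat a+\bar\xi\hat a^\dagger)/\sqrt2]$ and
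\begin{equation}
\epsilon^2\equiv2A=\langle2\hat n+1\rangle ,
\label{number}
\end{equation}
where $\langle\cdot\rangle$ is the expectation in the unit vector $\omega$. The number $s=(s_x^2+s_p^2)^{1/2}$ satisfies $s\le\epsilon s\le\sqrt2\,\delta$.

For a scale $0<t\le1$, define $\psi(z)=U(tz)\omega$ and
\[
\phi_0=\int K\psi\,d^2z,\qquad\phi_1=\int zK\psi\,d^2z .
\]
We estimate $E(t)=\|\phi_0\|^2+\|\phi_1\|^2-1$ in two ways. Small dissipation bounds it from above, and the commutation relation bounds its integral over scales from below.

For the upper bound, take $F(z)=D'(tz)^\dagger D(tz)$ and $d=ts+2\sqrt\sigma$. We have $\|[\omega,D(\xi)]\|\le|\xi|s$, and (\ref{diag}) gives $\|[\omega,D'(\xi)]\|\le2\sqrt\sigma$. Hence either choice $\psi'=F\omega$ or $\psi'=\omega F$ satisfies $\|\psi-\psi'\|\le(1+|z|)d$. Also $\|\psi-\omega\|\le t|z|\epsilon$. Let $\phi_a'$ be formed from $\psi'$ as $\phi_a$ is from $\psi$, so that $\phi'_a$ is $M_a\omega$ or $\omega M_a$. Then
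\[
\|\phi_a-\phi_a'\|\le Cd,\qquad\|\phi_0-\omega\|+\|\phi_1\|\le Ct\epsilon .
\]
The first bound gives $\|[\omega,M_a]\|\le Cd$, so $Q\le1+Cd^2$ by (\ref{dual}). Because $\psi$, $\psi'$, and $\omega$ are unit vectors,
\begin{align*}
2\,{\rm Re}\langle\omega,\psi-\psi'\rangle&=\|\psi'-\omega\|^2-\|\psi-\omega\|^2\\
&\le(1+|z|)^2\,d\,(d+2t\epsilon).
\end{align*}
Integrating against $K$ and splitting $\phi_0=\omega+(\phi_0-\omega)$, we find, for $a=0,1$,
\[
\|\phi_a\|^2-\|\phi'_a\|^2\le2\,{\rm Re}\langle\phi_a,\phi_a-\phi'_a\rangle\le Cd(d+t\epsilon).
\]
Summing over $a$ and averaging over the two choices of $\psi'$ yields
\begin{equation}
E(t)\le C\,d\,(d+t\epsilon).
\label{upper}
\end{equation}

For the lower bound, note that $\xi=tz$, with $z$ distributed by $K$, is a mixture of centered circular complex Gaussians. Their variance is $4b$, where $b>0$ has the density
\[
\frac{t^3}{4\sqrt\pi}\,b^{-5/2}e^{-t^2/4b}\le t^3b^{-5/2}.
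\]
Writing $\mathbb E$ for the average over $b$, we have for $y\ge0$
\begin{equation}
\mathbb E\,e^{-by^2}=(1+ty)e^{-ty},\quad\mathbb E\,2be^{-by^2}=t^2e^{-ty}.
\label{laplace}
\end{equation}
Put $q=(1-b)/(1+b)$. At fixed $b$, normal ordering shows that the Gaussian averages of $U(\xi)$ and $\xi U(\xi)$ are $q^{\hat n}/(1+b)$ and $2\sqrt2\,ib\,\hat a^\dagger q^{\hat n}/(1+b)^2$. Thus $\|\phi_a\|^2=\langle\kappa_a(\hat n)^2\rangle$, where
\[
\kappa_0(n)=\mathbb E\frac{q^n}{1+b},\quad
\kappa_1(n)=\frac{\sqrt{2n+2}}{t}\,\mathbb E\frac{2b\,q^n}{(1+b)^2}.
\]
For $j=1,2$, all $n\ge0$, and all $b>0$,
\begin{equation}
\Big|\frac{q^n}{(1+b)^j}-e^{-(2n+j)b}\Big|\le C\min\Big(b^2,\frac1{n+1}\Big).
\label{compare}
\end{equation}
For $b\le\frac12$, this follows from $0\le-\ln q-2b\le Cb^3$, which bounds the left side by $Cb^2(1+nb)e^{-2nb}$. For $b\ge\frac12$, each of the two terms is at most $C/(n+1)$ in modulus, because $|q|\le\max[\frac13,1-2/(1+b)]$.

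By the bound on the density of $b$, the right side of (\ref{compare}) has mean $O(t^3)$, and its product with $b$ has mean $O(t^3(n+1)^{-3/4})$. With $y=\sqrt{2n+1}$ and $y'=\sqrt{2n+2}$, Eq.~(\ref{laplace}) therefore gives, uniformly in $n$,
\[
\kappa_0=(1+ty)e^{-ty}+O(t^3),\quad\kappa_1=ty'e^{-ty'}+O(t^2).
\]
Let $\mu(x)=1-(1+2x+2x^2)e^{-2x}$. Squaring and using $y'^2=y^2+1$, we obtain
\begin{multline*}
\kappa_0^2+\kappa_1^2-1\ge t^2e^{-2ty'}-\mu(ty)\\
-t^2y^2(e^{-2ty}-e^{-2ty'})-Ct^3(1+y'e^{-ty'}).
\end{multline*}
We integrate this against $dt/t^3$ over $[t_0,1]$, where $0<t_0<1$. The first term contributes at least $\ln[1/(t_0y')]-2$. Since $\mu'(x)=4x^2e^{-2x}$, we have $\mu\ge0$ and $\int_0^\infty\mu(x)x^{-3}dx=1$, so the second term contributes at least $-y^2$. The third contributes at least $-y^2\ln(y'/y)\ge-\frac12$, and the last at least $-C$. Averaging over $n$ with (\ref{number}) and the concavity of the logarithm gives
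\begin{equation}
\int_{t_0}^1E(t)\frac{dt}{t^3}\ge\ln\frac1{t_0}-\epsilon^2-\ln\epsilon-C.
\label{lower}
\end{equation}

By (\ref{upper}), the same integral is at most
\[
C\Big[s(s+\epsilon)\ln\frac1{t_0}+\frac{\sigma}{t_0^2}+\frac{\epsilon\sqrt\sigma}{t_0}\Big].
\]
If $\epsilon\sqrt\sigma\ge1$, then (\ref{main1}) is immediate. Otherwise, for $\delta\le1$ and every positive $t_0$ in $[\epsilon\sqrt\sigma,1)$, we conclude that
\[
(1-C\delta)\ln\frac1{t_0}\le\epsilon^2+\ln\epsilon+C .
\]
Choose $\delta_0\le1$ so that $C\delta_0\le\frac12$. The case $\sigma=0$ is then excluded, and we may set $t_0=\epsilon\sqrt\sigma$. Using $\ln\epsilon\le\epsilon^2$, we arrive at
\[
\ln\frac1\sigma\le2(1+C\delta)\epsilon^2+4\ln\epsilon+C .
\]
Since $\epsilon^2=2A$, this is inequality (\ref{main1}).

For inequality (\ref{main2}) we keep the same normalization and put $\chi=A-\frac12+\delta<1$. Then $\langle\hat n\rangle\le\chi$ and $s\le\sqrt{2\chi}$. The Gaussian average above with $b=1$ shows that $\int e^{-|\xi|^2/4}U(\xi)\,d^2\xi/2\pi$ is the projector onto $\hat n=0$. In the same way, $\int e^{-|\xi|^2/4}e^{-i\xi\cdot r}D(\xi)\,d^2\xi/2\pi=|r\rangle\langle r|$, where $\xi\cdot r=\xi_1x+\xi_2p$. The component of $\omega$ with $\hat n=0$ is therefore
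\[
\omega_0=\sum_k\Pi_k\,\omega\,\big(|r_k\rangle\langle r_k|\otimes1\big),
\]
and $\|\omega-\omega_0\|^2\le\langle\hat n\rangle\le\chi$. It follows that
\begin{equation}
V(\xi)\equiv\omega_0^\dagger D'(\xi)\omega_0=\sum_ke^{i\xi\cdot r_k}|r_k\rangle\langle r_k|\otimes B_k
\label{coherent}
\end{equation}
lies within $2\sqrt\chi$ of $\omega D'(\xi)\omega$ in trace norm. Here the $B_k=\langle r_k|\omega\Pi_k\omega|r_k\rangle$ are positive operators on the apparatus, with $\sum_k\tr B_k\le1$.

We now recover $V(\xi)$ approximately from $V(0)$. For an integrable function $f$, let $\mathcal F(Y)=\int f(\eta)D(\eta)YD(\eta)^\dagger d^2\eta$. For each $|\xi|\ge1$, there is an $f$ such that
\begin{equation}
\begin{gathered}
\int f\,d^2\eta=0,\qquad\int(1+|\eta|)|f|\,d^2\eta\le Ce^{C|\xi|^2},\\
\big\|\mathcal F(|0\rangle\langle0|)-|0\rangle\langle0|D(\xi)^\dagger\big\|_1\le Ce^{-c|\xi|^2}.
\end{gathered}
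\label{filter}
\end{equation}
To construct it, recall that $\mathcal F$ multiplies the characteristic function $\tr[YD(\zeta)]$ by the symplectic Fourier transform $\tilde f(\zeta)$. The characteristic function of $|0\rangle\langle0|$ is $e^{-|\zeta|^2/4}$. That of $|0\rangle\langle0|D(\xi)^\dagger$, which we call $g(\zeta)$, is $e^{-|\zeta-\xi|^2/4}$ times a phase bilinear in $\xi$ and $\zeta$. Fix a smooth cutoff $\varphi$ that equals $1$ on the disk of radius $\frac14$ and vanishes outside the disk of radius $\frac12$, and set
\[
\tilde f(\zeta)=e^{|\zeta|^2/4}\,g(\zeta)\,\varphi\big((\zeta-\xi)/|\xi|\big).
\]
This function vanishes at $\zeta=0$ and for $|\zeta|\ge2|\xi|$, and its derivatives up to fourth order are at most $Ce^{C|\xi|^2}$. The first line of (\ref{filter}) follows. The difference $Y$ in the second line has characteristic function $(\varphi-1)g$. This is supported in $|\zeta-\xi|\ge|\xi|/4$, so each of its Schwartz seminorms is $O(e^{-c|\xi|^2})$. Moreover,
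\[
\|Y\|_1\le\|(X^2+P^2)^{-1}\|\,\|(X^2+P^2)Y\| .
\]
The first factor is finite, and by Plancherel's theorem the second is bounded by finitely many of these seminorms. This proves (\ref{filter}).

The map $\mathcal F$ commutes with phase-space shifts. Shifting by $r_k$ shows that $\mathcal F(|r_k\rangle\langle r_k|)$ approximates $e^{i\xi\cdot r_k}|r_k\rangle\langle r_k|D(\xi)^\dagger$ with the error in (\ref{filter}). By (\ref{coherent}), $\mathcal F(V(0))$ approximates $V(\xi)D(\xi)^\dagger$ with the same error. On the other hand, $\|V(0)-\Omega\|_1\le2\sqrt\chi$ and $\|D(\eta)\Omega D(\eta)^\dagger-\Omega\|_1\le2|\eta|s$. Because $f$ has zero integral, $\|\mathcal F(V(0))\|_1\le Ce^{C|\xi|^2}\sqrt\chi$. Hence
\begin{equation}
\|\omega D'(\xi)\omega\|_1\le Ce^{-c|\xi|^2}+Ce^{C|\xi|^2}\sqrt\chi ,
\label{decay}
\end{equation}
and this is trivially true for $|\xi|<1$ as well. The left side of (\ref{decay}) bounds the modulus of
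\[
\tr[\omega D'(\xi)\omega D'(\xi)^\dagger]=\sum_{k,l}e^{i\xi\cdot(r_k-r_l)}\|\Pi_k\omega\Pi_l\|^2 .
\]
We average this identity over $\xi$, using the self-convolution of the uniform distribution on a disk of radius $\ell/2$. This density is supported in $|\xi|\le\ell$, is at most $C/\ell^2$, and has a nonnegative Fourier transform. We may therefore drop the terms with $k\ne l$, and (\ref{diag}) gives
\[
e^{-\sigma}\le C\ell^{-2}+Ce^{C\ell^2}\sqrt\chi .
\]
Taking $\ell^2=c\ln(1/\chi)$ with $c$ small enough yields $e^{-\sigma}\le C/\ln(1/\chi)$, which is inequality (\ref{main2}).

In 1929, Szilard tied measurement to entropy~\cite{Szilard}, and von Neumann proposed replacing position and momentum by commuting macroscopic approximations~\cite{vN}. Brillouin later held that observation must dissipate~\cite{Brillouin}, whereas Bennett showed that a classical variable can be read reversibly~\cite{Bennett}. Sagawa and Ueda located the cost in the sum of measurement and erasure~\cite{SU}. Inequalities (\ref{main1}) and (\ref{main2}) show that, when the readings are informative about both position and momentum, von Neumann's replacement adds to this sum a term that feedback does not repay. For a thermal particle in a weak trap, the least such term diverges at the quantum limit and decays as $e^{-4\epsilon_x\epsilon_p/\hbar}$, up to a polynomial factor, so that Bennett's reversible measurement is recovered for coarse readings. We have not determined that factor, nor the value of the minimum at intermediate accuracies.

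\begin{thebibliography}{99}
\bibitem{Szilard} L. Szilard, Z. Phys. \textbf{53}, 840 (1929).
\bibitem{Brillouin} L. Brillouin, J. Appl. Phys. \textbf{22}, 334 (1951).
\bibitem{Landauer} R. Landauer, IBM J. Res. Dev. \textbf{5}, 183 (1961).
\bibitem{Bennett} C. H. Bennett, Int. J. Theor. Phys. \textbf{21}, 905 (1982).
\bibitem{SU} T. Sagawa and M. Ueda, Phys. Rev. Lett. \textbf{102}, 250602 (2009); \textbf{106}, 189901(E) (2011); arXiv:0809.4098.
\bibitem{SU08} T. Sagawa and M. Ueda, Phys. Rev. Lett. \textbf{100}, 080403 (2008).
\bibitem{Jacobs} K. Jacobs, arXiv:1208.1561.
\bibitem{ANR} K. Abdelkhalek, Y. Nakata, and D. Reeb, arXiv:1609.06981.
\bibitem{Elouard} C. L. Latune and C. Elouard, arXiv:2402.16037; L. Ballesteros Ferraz and C. Elouard, arXiv:2502.09732.
\bibitem{AT} \c{C}. Aksak and S. Turgut, arXiv:1002.0733.
\bibitem{BM} D. J. Bedingham and O. J. E. Maroney, arXiv:1604.03749.
\bibitem{RW} D. Reeb and M. M. Wolf, New J. Phys. \textbf{16}, 103011 (2014).
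\bibitem{Groenewold} H. J. Groenewold, Int. J. Theor. Phys. \textbf{4}, 327 (1971).
\bibitem{DPT} G. De Palma and D. Trevisan, Ann. Henri Poincar\'e \textbf{22}, 3199 (2021).
\bibitem{Ozawa} M. Ozawa, Phys. Lett. A \textbf{320}, 367 (2004).
\bibitem{AK} E. Arthurs and J. L. Kelly, Jr., Bell Syst. Tech. J. \textbf{44}, 725 (1965).
\bibitem{Collective} A. Winter, Commun. Math. Phys. \textbf{244}, 157 (2004); P. Faist, M. Berta, and F. Brand\~ao, Phys. Rev. Lett. \textbf{122}, 200601 (2019).
\bibitem{BL} R. Balian, C. R. Acad. Sci. Paris \textbf{292}, 1357 (1981); F. Low, in \textit{A Passion for Physics} (World Scientific, Singapore, 1985).
\bibitem{NO} S. Nitzan and J.-F. Olsen, arXiv:1707.06449.
\bibitem{Vortices} \textit{Orthogonality is free, lattices are not: A sharp Balian-Low theorem via Zak vortices}, arXiv:2612.43835.
\bibitem{LS} J. Lu and K. D. Stubbs, arXiv:2107.10699.
\bibitem{Bourgain} J. Bourgain, J. Funct. Anal. \textbf{79}, 136 (1988).
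\bibitem{Grochenig} K. Gr\"ochenig, \textit{Foundations of Time-Frequency Analysis} (Birkh\"auser, Boston, 2001), Chap.~8.
\bibitem{GL} F. Bethuel, H. Brezis, and F. H\'elein, \textit{Ginzburg--Landau Vortices} (Birkh\"auser, Boston, 1994); E. Sandier, J. Funct. Anal. \textbf{152}, 379 (1998); R. L. Jerrard, SIAM J. Math. Anal. \textbf{30}, 721 (1999).
\bibitem{LPP} F. Lust-Piquard and G. Pisier, Ark. Mat. \textbf{29}, 241 (1991).
\bibitem{CS} L. Caffarelli and L. Silvestre, Commun. Partial Differ. Equ. \textbf{32}, 1245 (2007).
\bibitem{vN} J. von Neumann, Z. Phys. \textbf{57}, 30 (1929).
\end{thebibliography}

\end{document}
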